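# The Price of Mass Lift: Sharp Exponents for Guiding Pretrained Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided-diffusion black-box optimization beats random search when its sampler moves probability onto rare, high-scoring designs. Its regret theory either assumes such a sampler or builds one from exponentially many prior draws. We determine how many calls to the pretrained generator this *mass lift* requires in the worst case over priors. The answer depends on the forward noising process.

For an additive acquisition at inverse temperature $\beta$, an autoregressive model needs $e^{\beta+o(\beta)}$ calls, the cost of rejection sampling. Uniform and Gaussian diffusion need polynomially many. For masked diffusion on $S$ symbols, the exponent lies strictly between $0$ and $1$ and equals $1-(\log\log S+O(1))/\log S$. For quadratic acquisitions we prove a *fourth-root law*: Gaussian diffusion needs $e^{\beta/4+o(\beta)}$ calls, and no process that noises tokens independently does better. These lower bounds are unconditional and hold for exact, infinite-precision denoisers. With denoiser error that is not exponentially small, we find the masked exponent for every alphabet. For bits it is $0.1303\ldots$

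## 1 Introduction

**Mass lift.** Guided-diffusion black-box optimization (GDBO) proposes designs by sampling from a pretrained prior $p_0$ tilted by an acquisition function. Adachi, Yang, Wang and Liu [1] trace its regret to mass lift, the gain in probability on near-optimal designs. They distinguish exponential, polynomial and constant-factor gains over random search.

**The missing certificate.** Their bounds require a certificate that the sampler is close to its Gibbs target. Their general-purpose certified sampler resamples on the order of $e^{2\beta}$ prior draws [1, Proposition F.2]. With that many draws, plain best-of-$N$ already finds the designs that the target favors. They ask for certified diffusion samplers, and suggest that the framework also applies to flow-matching and autoregressive models. This leaves a basic question: how much cheaper than best-of-$N$ can mass lift be, and does the type of generator matter?

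**Three computational regimes.** The type of generator matters exponentially. A masked model can only be prompted with hard guesses about tokens, and one wrong guess excludes the rare design. A uniform or Gaussian model can be nudged slightly at every token. An autoregressive model cannot be prompted about a token until all earlier tokens are fixed. For additive acquisitions, these models give polynomial, exponential and no acceleration, respectively. The distinction applies to models in use: MatterGen [18] masks atom types, while DiGress [19] redraws labels at random.

**Our contributions.** We give certified samplers and lower bounds with the exponents in Table 1. The main difficulty is that an exact denoiser registers an atom of any mass, so a rare design cannot be concealed in numerical error. We conceal it exactly, in two ways. For masked diffusion we match moments inside randomly labeled components of the prior. For general noising processes we cancel its effect by reweighting low-scoring designs.

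**Table 1.** Generator calls, up to factors $N^{o(1)}$ or $e^{o(\beta)}$. The tasks and exponents are defined in Sections 2 and 3.

| Generator | Lift, additive | Gibbs, additive | Gibbs, quadratic |
|---|---|---|---|
| Autoregressive | $N$ | $e^{\beta}$ | $\ge e^{\beta/4}$ |
| Masked, exact | $N^{\underline\rho}$ to $N^{\rho}$ | $e^{\underline\kappa_S\beta}$ to $e^{\kappa_S\beta}$ | $\ge e^{\beta/4}$ |
| Masked, $\tau$-accurate | $N^{\rho}$ | $e^{\kappa_S\beta}$ | $\ge e^{\beta/4}$ |
| Uniform | $d\log d$ | $d\log d$ | $\ge e^{\beta/4}$ |
| Gaussian | $d$ | $d$ | $e^{\beta/4}$ |

## 2 Setup and background

Designs are strings $x\in\Sigma^d$, where $|\Sigma|=S\ge2$. The prior $p_0$ is an unknown distribution on $\Sigma^d$, and a design is *valid* if $p_0(x)>0$. We write $p_0(g)=\mathbb E_{p_0}g$.

### 2.1 Acquisition sampling

Let $f:\Sigma^d\to[0,1]$ be the frozen acquisition of one optimization round. We consider two classes.

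- **Additive:** $f(x)=\frac1d\sum_i f_i(x_i)$, where $f_i:\Sigma\to[0,1]$ and $\min f_i=0$.
- **Quadratic:** $f(x)=\Psi(x)^\top K\Psi(x)$, where $0\preceq K\preceq I$ and $\Psi(x)=d^{-1/2}(\psi(x_1),\dots,\psi(x_d))$ for a token embedding with $\|\psi\|_2\le1$.

We study two tasks.

- **Lift$(a,b,N)$**, for $0<b<a<1$. Given the promise $p_0(f\ge a)\ge1/N$, output a valid design with $f>b$, with probability at least $1/2$.
- **Gibbs$(\beta,\delta)$.** Output a design whose law is within total variation $\delta$ of $\widehat q\propto p_0e^{\beta f}$.

Best-of-$\lceil N\rceil$ solves Lift. Rejection sampling solves Gibbs with $\lceil e^\beta\log(1/\delta)\rceil$ prior draws.

### 2.2 Querying a pretrained generator

A *state* is the likelihood of a noisy input, viewed as a function of the clean design. When tokens are noised independently, it has the form $\ell(x)=\prod_i\ell_i(x_i)$ with $\ell_i\ge0$.

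One *call* to the denoiser at $\ell$ returns all one-token marginals of $p_\ell\propto p_0\ell$, or reports that $p_0(\ell)=0$. Scores, reverse jump rates and Gaussian flow-matching velocities are functions of these marginals. Generators differ in the states they accept.

- **Masked:** the indicator of a *subcube*, which is a set defined by *pins* $x_i=v$ at distinct positions.
- **Autoregressive:** the indicator of a prefix. Only the next token's marginal is returned.
- **Uniform:** $\ell_i(v)=1+\lambda\mathbf 1\{v=y_i\}$, for any $y\in\Sigma^d$ and $\lambda>0$.
- **Gaussian:** any strictly positive product function. These are the likelihoods of a one-hot encoding observed in Gaussian noise.

## 3 The cost of mass lift

### 3.1 Standing assumptions

- **(A1)** The acquisition is known, and the prior is seen only through calls. Algorithms may be adaptive and randomized, and may perform any measurable computation on real numbers. The *cost* of a task is the smallest cap on calls that suffices for every prior and every acquisition in the class.
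- **(A2)** The parameters $S,a,b$ and $\delta\le1/4$ are fixed. Put $s=\log N$ for Lift and $s=\beta$ for Gibbs. We let $s\to\infty$ with $s^3\le d\le e^{o(s)}$.
- **(A3)** Denoisers are exact unless called *$\tau$-accurate*. A $\tau$-accurate denoiser returns any marginals whose entries are within a factor $e^{\pm\tau}$ of the truth. We then assume $\tau=e^{-o(s)}$ and $d\tau\to0$; an example is $\tau=d^{-2}$.

### 3.2 Additive acquisitions

Put $m=S-1$. For $a\in[0,1]$, let $b_a\in[0,a]$ be the unique solution of $b_a\log(em/b_a)=a$, with $b_0=0$. Define

$$
\rho=\frac{\log(m/a)}{\log(m/b)},\qquad
\kappa_S=\max_{0<a\le1}\ b_a\log\frac ma. \tag{1}
$$

**Theorem 3.1 (Three regimes).** For additive acquisitions and exact denoisers, the following hold.

1. For an autoregressive model, Lift costs $N^{1+o(1)}$ and Gibbs costs $e^{\beta+o(\beta)}$.
2. For masked diffusion, Lift costs between $N^{\underline\rho-o(1)}$ and $N^{\rho+o(1)}$, and Gibbs costs between $e^{\underline\kappa_S\beta-o(\beta)}$ and $e^{\kappa_S\beta+o(\beta)}$. All four exponents lie in $(0,1)$. As $S\to\infty$, both $\underline\kappa_S$ and $\kappa_S$ equal
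$$1-\frac{\log\log S+O(1)}{\log S}.$$
3. Both tasks cost $O(d\log d)$ for uniform diffusion and at most $d$ for Gaussian diffusion.

**Theorem 3.2 (The masked exponent).** For additive acquisitions and a $\tau$-accurate masked denoiser, Lift costs $N^{\rho+o(1)}$ and Gibbs costs $e^{\kappa_S\beta+o(\beta)}$.

**Interpretation.** With $T$ calls, masked diffusion reaches designs of rarity about $T^{-1/\rho}$. Its advantage over rejection sampling fades as the vocabulary grows:

| $S$ | 2 | 4 | 20 | 50,000 |
|---|---|---|---|---|
| $\kappa_S$ | 0.130 | 0.334 | 0.518 | 0.747 |

For uniform diffusion, additive guidance reduces to choosing the initial noise. One unguided reverse trajectory then suffices (Proposition B.5).

### 3.3 Quadratic acquisitions

**Theorem 3.3 (Fourth-root law).** For quadratic acquisitions and an exact Gaussian denoiser, Gibbs costs $e^{\beta/4+o(\beta)}$. Lift costs at most $N^{b/a+o(1)}$, and at least $N^{1/2-o(1)}$ when $b>1/2$. Both lower bounds hold even if the algorithm may call an exact denoiser at every nonnegative product state.

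**Interpretation.** Pairwise interactions rule out worst-case exponential acceleration for every process that noises tokens independently, and for every combination of such processes. A fourth-root speed-up survives, whatever the rank of $K$.

The three theorems are proved in Appendix E from the bounds in Appendices A–D.

## 4 How the samplers enter the regret bound

### 4.1 Sampler certificates

The masked and Gaussian samplers share one template. It takes a random nonnegative multiple $L$ of a state, whose law depends on $f$ but not on $p_0$.

> **Algorithm 1: Random-cover sampler**
>
> 1. Draw independent copies $L_1,\dots,L_n$ and set $H=\sum_jL_j$.
> 2. Compute each mass $p_0(L_j)$ from the denoiser.
> 3. Make $M$ proposals. For each, choose $j$ with probability proportional to $p_0(L_j)$ and draw $x\sim p_{L_j}$.
> 4. For Lift, return the best proposal. For Gibbs, accept each proposal with probability $\min\{1,e^{\beta f(x)}/H(x)\}$ and return the first one accepted.
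>
> If all masses vanish or nothing is accepted, return an arbitrary design.

Its Gibbs guarantees hold for every $d$ and every $\beta\ge1$, with overhead polynomial in $d,S,\beta,1/\delta$. Independent runs with $\delta=1/t$ in round $t$ give terminal mass error at most $1/t$ on every set. This meets the sampler condition of [1, Corollary 3.4], with $e^{\kappa_S\beta}$ or $e^{\beta/4}$ in place of $e^{2\beta}$.

The lower bounds also limit regret. Let the objective be $f$ itself, and score an invalid recommendation as $0$. A complete optimization run is then an algorithm for Lift. If its total number of calls is below the cost of Lift, its expected simple regret is at least $(a-b)/2$ on some prior.

### 4.2 Related work

**Reward tilting.** The closest work is by Moitra, Risteski and Rohatgi. They show that linear tilts of Gaussian diffusion are easy [2], and the Gaussian case of Theorem 3.1(3) is their observation. They also sample low-rank convex tilts at a cost exponential in the rank [2, 3]. Quadratic tilts are known to be hard under complexity assumptions [2, 4, 5]. Theorem 3.3 gives an unconditional bound with the optimal exponent. The complementary problem, with a known Gaussian prior and an unknown reward, is studied in [6].

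**Comparing generators.** Xun and Price [7] and Chen and Wang [8] prove polynomial lower bounds for untilted sampling with inexact denoisers. The latter separate masked diffusion from uniform and Gaussian diffusion. Our separation is exponential and holds with exact denoisers. It gives a worst-case counterpart to the empirical finding of Schiff et al. [9] that uniform noise is easier to guide. The autoregressive lower bound is a standard hidden-prefix argument; compare [10].

**Techniques.** Rejection from a mixture of tilts and the Hubbard–Stratonovich transform appear in [3] and [2], and the weights in Algorithm 1 are those of multiple importance sampling [11]. Random pins come from information-set decoding [12] and bit-sampling hashing [13], where exponents of the form $\rho$ also arise. Proposition C.2 uses the reference-denoiser device of [7, 8]. Proposition C.3 follows the spirit of the pattern matrix method [14]. Adaptive orthogonalization, used in Lemma D.1, is standard in matrix-query lower bounds [15]. Exact simulation of uniform diffusion is due to Chen and Ying [16].

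## 5 Conclusion

Generators that represent the same prior can differ exponentially in the cost of mass lift. For additive acquisitions, the noising process decides among exponential, polynomial and no acceleration. For quadratic acquisitions, the best possible Gibbs cost is the fourth root of the cost of rejection sampling, and Gaussian diffusion attains it. Appendix F lists what remains open.

# Appendix

Asymptotic statements use (A2) and (A3), and hold for all sufficiently large $s$.

## A Two reductions

**Lemma A.1 (Gibbs solves Lift).** If $e^{\beta(a-b)}\ge4N$, then a sampler for Gibbs$(\beta,1/4)$ solves Lift$(a,b,N)$. Hence a lower bound $N^{r-o(1)}$ for Lift gives a lower bound $e^{(a-b)r\beta-o(\beta)}$ for Gibbs.

*Proof.* The promise gives $p_0(e^{\beta f})\ge e^{\beta a}/N$, so $\widehat q(f\le b)\le Ne^{-\beta(a-b)}\le1/4$. The target is supported on valid designs, so the sampler succeeds with probability at least $1/2$. For the second claim take $N=e^{\beta(a-b)}/4$, which preserves (A2) and (A3). ∎

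**Lemma A.2 (Hidden solution).** Fix a reference denoiser. Draw at random a prior that satisfies the promise, together with its denoiser. Suppose that

- each fixed state is answered differently from the reference with probability at most $\varepsilon$, and
- each fixed design is a solution of Lift with probability at most $\varepsilon$.

Then Lift costs at least $1/(2\varepsilon)-1$.

*Proof.* Fix the coins of an algorithm capped at $T$ calls, and run it on the reference. This gives a fixed list of states and a fixed output. The real run is identical unless one of those states is answered differently. The success probability is therefore at most $(T+1)\varepsilon$. ∎

## B Certified samplers

### B.1 The random-cover sampler

**Lemma B.1 (Masses and samples).** For a masked or Gaussian state $\ell$, the mass $p_0(\ell)$ can be computed with $d$ calls. If it is positive, $d$ calls give a draw from $p_\ell$. The draw is exact in the masked case. In the Gaussian case its total variation error can be made arbitrarily small, uniformly in $p_0$.

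*Proof.* The truncation $\ell_{<i}=\prod_{j<i}\ell_j$ is again a state, and

$$
p_0(\ell_{\le i})=p_0(\ell_{<i})\sum_v\ell_i(v)\,p_{\ell_{<i}}(x_i=v).
$$

This computes the mass; we stop if it reaches zero.

To sample, draw tokens in order and pin each one. In the Gaussian case, replace the pin at $j$ by multiplying $\ell_j(v)$ by $\zeta\in(0,1)$ for every $v\ne x_j$. Given a prefix $x_{<i}$, the next-token law then changes by at most $\zeta/p_\ell(x_{<i})$ in total variation. Averaging over prefixes and summing over $i$ bounds the error by $dS^d\zeta$. ∎

**Lemma B.2 (Random cover).** Let $L$ be a random nonnegative multiple of a masked or Gaussian state. Assume one of the following.

- For Gibbs: $u=e^{\beta f}$, and $\mathbb EL\le u$ everywhere.
- For Lift: $u=N\mathbf 1\{f\ge a\}$, and $\mathbb EL\le1$ on $\{f\le b\}$. In this case put $\delta=1/4$.

Suppose that the *overlap* $\mathbb E\min\{1,L(x)/u(x)\}$ is at least $\omega$ wherever $u(x)>0$. Then Algorithm 1 solves the task with

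$$O\!\left(\frac{d\,(d\log S+\log(1/\delta))}{\omega\,\delta}\right)$$

calls. The same holds for a $\tau$-accurate masked denoiser.

*Proof.* Put $\eta=\delta/4$, $n=\lceil2\omega^{-1}\log(eS^d/\eta)\rceil$ and $M=\lceil(n+1)/\eta\rceil$. The algorithm makes at most $d(n+M)$ calls.

Fix $x$ with $u(x)>0$ and let $Y_j=\min\{1,L_j(x)/u(x)\}$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

$$
\mathbb P\{H(x)<u(x)\}\le\mathbb P\Big\{\sum_jY_j<1\Big\}\le e^{1-n\omega/2}\le\eta S^{-d}.
$$

Thus $H\ge u$ everywhere with probability at least $1-\eta$. Given $H$, the proposals are independent with law proportional to $p_0H$. Suppose $H\ge u$.

For Gibbs, an accepted proposal has law exactly $\widehat q$. The acceptance probability is $1/Y$, where $Y=p_0(H)/p_0(u)$ has unconditional mean at most $n$.

For Lift, the promise gives $p_0(H\mathbf 1\{f\ge a\})\ge1$. A proposal is therefore a solution with probability at least $1/Y$, where $Y=1+p_0(H\mathbf 1\{f\le b\})$ has unconditional mean at most $n+1$.

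In both cases, all $M$ proposals fail with probability at most $(1-1/Y)^M\le Y/M$. This contributes at most $\eta$ on average. Choose $\zeta$ so that the Gaussian sampling errors total at most $\eta$. The overall error is at most $3\eta$.

With a $\tau$-accurate masked denoiser, each mass and each sampling probability is a product of at most $d$ returned entries. The proposal law changes pointwise by a factor $e^{\pm3d\tau}=1+o(1)$, so the error is at most $3\eta+o(1)$. ∎

### B.2 Masked diffusion

**Proposition B.3.** For additive $f$, Lemma B.2 applies to masked diffusion with $\omega=(a/m)N^{-\rho}$ for Lift. For Gibbs with $\beta\ge1$, it applies with $\omega=e^{-\kappa_S\beta}/(em\beta(\beta+1))$.

*Proof.* Since $\min f_i=0$, we have $\sum_{i,v}f_i(v)\le dm$. Define a random constraint that is the pin $x_i=v$ with probability $f_i(v)/(dm)$ and is unsatisfiable otherwise. Let $C_k$ be the set satisfying $k$ independent such constraints. It is a subcube or is empty, and

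$$\mathbb P\{x\in C_k\}=(f(x)/m)^k.$$

For Lift, take $k=\lceil\log N/\log(m/b)\rceil$ and $L=(m/b)^k\mathbf 1_{C_k}$. Then $\mathbb EL=(f/b)^k\le1$ on $\{f\le b\}$. If $f(x)\ge a$, then $L(x)\ge N$ with probability at least $(a/m)^k\ge(a/m)N^{-\rho}$.

For Gibbs, let $\varphi(t)=t\log(em\beta/t)$, with $\varphi(0)=0$. Draw $k$ uniformly from $\{0,\dots,\lfloor\beta\rfloor\}$ and set $L=e^{\varphi(k)}\mathbf 1_{C_k}$. For $k=0$ we have $L=1$. For $k\ge1$, the inequality $ey\le e^y$ gives

$$\mathbb E[L\mid k]=(e\beta f/k)^k\le e^{\beta f}.$$

Fix $x$, write $a=f(x)$, and consider the value $k=\lfloor b_a\beta\rfloor$. For this $k$,

$$\mathbb P\{x\in C_k\}\ge(a/m)^{b_a\beta}\ge e^{-\kappa_S\beta},$$

with $0^0=1$. The function $\varphi$ is concave, vanishes at $0$ and increases on $[0,1]$. Hence

$$\beta a-\varphi(k)=\varphi(b_a\beta)-\varphi(k)\le\varphi(1)=\log(em\beta).$$

So $L(x)\ge e^{\beta a}/(em\beta)$ when $x\in C_k$. This value of $k$ is drawn with probability at least $1/(\beta+1)$, which gives the stated overlap. ∎

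### B.3 Gaussian diffusion

**Proposition B.4.** For quadratic $f$, Lemma B.2 applies to Gaussian diffusion with $\omega=\bar\Phi(\sqrt{\beta/2})$ for Gibbs and $\omega=\bar\Phi(\sqrt{2(b/a)\log N})$ for Lift. Here $\bar\Phi$ is the standard normal tail.

*Proof.* Let $g$ be a standard Gaussian vector and put $\xi(x)=\langle K^{1/2}g,\Psi(x)\rangle$. Then $\xi(x)\sim\mathcal N(0,f(x))$. Since $\xi$ is a sum over tokens, $e^{t\xi}$ is a state.

For Gibbs, take $L=e^{\sqrt{2\beta}\,\xi}$, so that $\mathbb EL=e^{\beta f}$. The event $L(x)\ge e^{\beta f(x)}$ has probability at least $\bar\Phi(\sqrt{\beta f(x)/2})\ge\omega$.

For Lift, take $L=e^{t\xi}/N$ with $t^2=2(\log N)/b$. Then $\mathbb EL=N^{f/b-1}\le1$ on $\{f\le b\}$. If $f(x)\ge a$, the event $L(x)\ge N$ has probability at least $\bar\Phi(2\log N/(t\sqrt a))=\omega$. ∎

Multiplying $L$ by a positive product function shows that the Gibbs bound is unchanged when any sum of one-token terms is added to $f$. Since $\|\Psi\|^2$ is such a sum, the bound covers every symmetric $K$ whose eigenvalues span an interval of length one, including negative semidefinite $K$.

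### B.4 Uniform diffusion

**Proposition B.5.** Let $f$ be additive, $\beta\ge1$ and $\beta=o(\sqrt d)$. With $O(d\log d)$ calls to a uniform denoiser, one can sample $\widehat q$ within total variation $o(1)$.

*Proof.* **Choosing the state.** Put

$$
w_i(v)=e^{\beta f_i(v)/d},\qquad \lambda=S(e^{\beta/d}-1),\qquad c_i=\frac{S+\lambda}{\sum_vw_i(v)}\ge1.
$$

Then $\mu_i(v)=(c_iw_i(v)-1)/\lambda$ is a probability vector. Draw $y_i\sim\mu_i$ independently, and let $\ell$ be the uniform state with parameters $(y,\lambda)$. We have $p_\ell\propto\widehat q\,Z$, where

$$
Z(x)=\prod_i\frac{1+\lambda\mathbf 1\{x_i=y_i\}}{1+\lambda\mu_i(x_i)}.
$$

The factors are independent, with mean $1$ and variance at most $\lambda^2$. Therefore

$$
\mathbb E\,\mathrm{TV}(p_\ell,\widehat q)\le\sum_x\widehat q(x)\,\mathbb E|Z(x)-1|\le\big(e^{d\lambda^2}-1\big)^{1/2}=O(\beta/\sqrt d).
$$

**Sampling $p_\ell$.** The forward chain $(Y_t)$ starts from $p_0$ and redraws each token uniformly at rate $1$. Its state at time $t$ has parameter $\lambda_t=S/(e^t-1)\le S/t$. Choose $t_0$ with $\lambda_{t_0}=\lambda$. Then $1\le t_0=O(\log d)$, and $p_\ell$ is the law of $Y_0$ given $Y_{t_0}=y$.

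At time $t$ and position $y$, the reversed chain changes token $i$ to $v\ne y_i$ at rate

$$
\frac1S\,\mathbb E\!\left[\frac{1+\lambda_t\mathbf 1\{Y_{0,i}=v\}}{1+\lambda_t\mathbf 1\{Y_{0,i}=y_i\}}\ \middle|\ Y_t=y\right].
$$

One call gives all these rates, and their sum is at most $d(1+\lambda_t)$. Poisson thinning therefore simulates the chain exactly from $t_0$ down to $t_1=d^{-2}$. The number of calls is Poisson with mean $O(d\log d)$, so a cap of that order is exceeded with probability $o(1)$.

Given $Y_0$ and $Y_{t_0}$, a token was redrawn before time $t_1$ with probability at most $(1-e^{-t_1})/(1-e^{-t_0})\le2t_1$. Thus $Y_{t_1}=Y_0$ except with probability $2/d$. ∎

## C Lower bounds for additive acquisitions

### C.1 Autoregressive models

**Proposition C.1.** For an autoregressive model, Lift costs at least $N/4-1$.

*Proof.* Use two symbols $0,1$, and let $f$ be the fraction of ones. Put $k=\lfloor\log_2N\rfloor$. The reference prior is a uniform $k$-bit prefix followed by zeros. In the true prior, one uniformly chosen prefix is followed by ones instead.

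That design has mass $2^{-k}\ge1/N$ and score at least $1-k/d\ge a$. All other valid designs score at most $k/d\le b$. An answer differs from the reference only if the query begins with the chosen prefix. Apply Lemma A.2 with $\varepsilon=2^{-k}\le2/N$. ∎

### C.2 Masked diffusion with a $\tau$-accurate denoiser

**Proposition C.2.** For a $\tau$-accurate masked denoiser, Lift costs at least $N^{\rho-o(1)}$.

*Proof.* Let $f$ be the fraction of tokens different from a fixed symbol $0$. Let $P$ and $Q$ be the product laws that give each nonzero symbol probability $a/m$ and $b/m$, respectively. Since $a/m=(b/m)^\rho$ and $1-a\le(1-b)^\rho$, every subcube satisfies

$$P(C)\le Q(C)^\rho. \tag{2}$$

Set $\bar p=Q(\cdot\mid f\le b)$, draw $X^\star\sim P(\cdot\mid f\ge a)$, and let

$$p_0=(1-1/N)\,\bar p+\delta_{X^\star}/N.$$

The only solution is $X^\star$. The reference is the exact denoiser of $\bar p$.

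Call a subcube *light* if $\bar p(C)<2/(\tau N)$. We claim that a light subcube has $Q(C)\le6/(\tau N)$. This is clear if $Q(C)\le1/N$. Otherwise $C$ has $k=O(\log N)=o(\sqrt d)$ pins, because each pin multiplies $Q(C)$ by at most $\max\{b,1-b\}$. By the central limit theorem,

$$Q(f\le b\mid C)\ge\mathbb P\{\mathrm{Bin}(d,b)\le bd-k\}\ge1/3.$$

Thus $\bar p(C)\ge Q(C)/3$, which proves the claim.

The central limit theorem also gives $P(f\ge a)\ge1/3$. By (2), a fixed light subcube contains $X^\star$ with probability at most $\varepsilon_0=3(6/(\tau N))^\rho$. In particular, this applies to each single design with $f>b$.

The answer at $C$ consists of ratios of the masses of $C\cap\{x_i=v\}$ and $C$. Suppose none of these $dS+1$ sets is a light subcube containing $X^\star$. Then the $p_0$-mass of each lies between $1$ and $1+\tau$ times its $(1-1/N)\bar p$-mass, so the reference answer is $\tau$-accurate.

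Let the denoiser return the reference answer in this case and the exact answer otherwise. Lemma A.2 applies with $\varepsilon=(dS+1)\varepsilon_0=N^{-\rho+o(1)}$. ∎

### C.3 Masked diffusion with an exact denoiser

One exact call reveals $X^\star$ in the preceding instance, so a different construction is needed.

If $S\ge4$, put $R=\lfloor S/2\rfloor$. If $S\in\{2,3\}$, put $\pi=\frac13\min\{b,1-a\}$ and $R=(1-\pi)/(1-2\pi)$. In both cases $R>1$.

**Proposition C.3.** For an exact masked denoiser, Lift costs at least $N^{\underline\rho-o(1)}$, where

$$\underline\rho=\frac{\log R}{\log(12R/b)}.$$

*Proof.* Put $k=\lfloor\log N/\log(12R/b)\rfloor$ and $n=\lfloor R^k\rfloor=N^{\underline\rho-o(1)}$.

**Step 1: two laws with equal moments.** Let $h=\lfloor bd/(2k)\rfloor$. Lagrange interpolation gives coefficients $\lambda_0,\dots,\lambda_k$ such that $g(d)=\sum_i\lambda_i\,g(ih)$ for every polynomial $g$ of degree at most $k$. They satisfy $\sum_i\lambda_i=1$ and

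$$
\sum_i|\lambda_i|\le\sum_i\frac{(d/h)^k}{i!\,(k-i)!}=\frac{(2d/h)^k}{k!}\le\Big(\frac{2ed}{hk}\Big)^k\le\Big(\frac{12}{b}\Big)^k.
$$

The last step uses $hk=(1-o(1))bd/2$ and $4e<12$. Write $\lambda_i^\pm$ for the positive and negative parts, put $\Lambda=\sum_i\lambda_i^+$, and define

$$
\mu^-=\frac1\Lambda\sum_i\lambda_i^+\delta_{ih},\qquad
\mu^+=\frac1\Lambda\Big(\delta_d+\sum_i\lambda_i^-\delta_{ih}\Big).
$$

These are probability laws with the same first $k$ moments. The law $\mu^+$ has an atom at $d$ of mass at least $(b/12)^k$. All other atoms of both laws are integers in $[0,bd/2]$.

**Step 2: random components.** For each $j\le n$ and $i\le d$, independently draw a pair of symbols $(\sigma^0_{ji},\sigma^1_{ji})$ as follows.

- If $S\ge4$, fix disjoint sets $\Sigma_0,\Sigma_1\subseteq\Sigma$ of size $R$, and draw the pair uniformly from $\Sigma_0\times\Sigma_1$. Let $f$ be the fraction of tokens in $\Sigma_1$.
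- If $S\le3$, draw $(0,0)$, $(1,1)$ or $(0,1)$ with probabilities $\pi$, $\pi$ and $1-2\pi$. Let $f$ be the fraction of ones.

With probability $1-o(1)$, the strings $\sigma_j^0,\sigma_j^1\in\Sigma^d$ satisfy

$$f(\sigma^0_j)\le b/2\quad\text{and}\quad f(\sigma^1_j)\ge a\qquad\text{for all }j. \tag{3}$$

This is automatic in the first case. In the second it follows from Hoeffding's inequality, since $\log n=o(d)$.

For component $j$, call a pin $x_i=v$ *fatal* if $v$ equals neither symbol of the pair, *idle* if it equals both, and *live* otherwise. Say that a subcube *probes* $j$ if it has no fatal pin and at least $k$ live pins.

Given which pins are idle, the others are independently live with probability at most $1/R$. A fixed subcube therefore probes each $j$ independently with probability at most $R^{-k}\le1/n$. It probes $d$ or more components with probability at most $1/d!$. There are $(S+1)^d=o(d!)$ subcubes. We may therefore fix the pairs so that (3) holds and every subcube probes fewer than $d$ components.

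**Step 3: the priors.** Define a law $B_{j,u}$ as follows. Choose a uniform $u$-element subset of the positions, use $\sigma^1_{ji}$ on it, and use $\sigma^0_{ji}$ elsewhere. Let $B_j^\pm$ be the mixture of $B_{j,u}$ over $u\sim\mu^\pm$.

The reference prior is $\frac1n\sum_jB_j^-$. The true prior replaces $B_J^-$ by $B_J^+$, for a uniform $J$.

The design $\sigma^1_J$ scores at least $a$ and has mass at least $(b/12)^k/n\ge1/N$. Every other valid design arises from some $u\le bd/2$, so by (3) it scores at most $b$. Thus $\sigma^1_J$ is the only solution.

**Step 4: exact agreement.** If a subcube $C$ has a fatal pin for $j$, then $B_{j,u}(C)=0$ for all $u$. Otherwise, suppose $r_1$ of its live pins ask for $\sigma^1_{ji}$ and $r_0$ ask for $\sigma^0_{ji}$. In falling-factorial notation,

$$B_{j,u}(C)=\frac{(u)_{r_1}(d-u)_{r_0}}{(d)_{r_0+r_1}},$$

which is a polynomial in $u$ of degree $r_0+r_1$.

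If $C$ does not probe $J$, then $C$ and each nonempty $C\cap\{x_i=v\}$ have a fatal pin or at most $k$ live pins. By Step 1, their masses under $B_J^+$ and $B_J^-$ are equal. The answer at $C$ then equals the reference answer exactly. So a fixed state is answered differently with probability at most $d/n$.

Finally, if $x=\sigma^1_j$, then the subcube $\{x\}$ has no fatal pin for $j$. By (3) it has at least $(a-b/2)d\ge k$ live pins, so it probes $j$. Hence a fixed design is a solution with probability at most $d/n$. Apply Lemma A.2 with $\varepsilon=d/n$. ∎

**Remark C.4 (Access to the weights).** Reading the denoiser's code does not make the problem polynomial. Håstad [17] proved that, for every $\epsilon>0$, it is NP-hard to distinguish systems of linear equations over $\mathbb F_2$ whose maximum satisfiable fraction is at least $1-\epsilon$ from those where it is at most $1/2+\epsilon$.

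Given $d$ equations in $k$ variables, let $p_0$ be the law of the string recording which equations a uniform assignment satisfies. It is uniform on an affine space, so Gaussian elimination computes its masked denoiser and tests validity. Take $f$ to be the fraction of ones, $N=2^k$ and $1/2<b<a<1$. A polynomial-time algorithm for Lift, including any fine-tuning procedure, would then give $\mathrm{NP}=\mathrm{RP}$.

## D The lower bound for quadratic acquisitions

The hard prior is a matrix of weights on pairs of codewords. Only diagonal pairs score well. We first show that a nonzero diagonal entry is hard to locate, even though the diagonal carries no noise.

**Lemma D.1 (Hidden diagonal entry).** Let $G$ be an $n\times n$ matrix with zero diagonal and independent standard normal entries elsewhere. Let $J$ be independent and uniform on $[n]$, and put $W=G+e_Je_J^\top$. An algorithm makes $T$ adaptive queries $(u,v)\mapsto(W^\top u,Wv)$, answered exactly. If $44T+1\le n/5$, it outputs $J$ with probability less than $0.43$.

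*Proof.* Fix the algorithm's coins. Write $\mathbb P_j$ for the law of the transcript given $J=j$, and $\mathbb P_0$ for its law when $W=G$.

**Step 1: orthogonalization.** Split each query into scalar measurements $\langle A_t,W\rangle$, with $A_t$ of the form $ue_k^\top$ or $e_iv^\top$. Apply Gram–Schmidt for the semi-inner product

$$\langle A,B\rangle_\circ=\sum_{i\ne k}A_{ik}B_{ik},$$

normalizing only those residuals whose seminorm is positive. This gives orthogonal matrices $B_t$ with $\|B_t\|_\circ\in\{0,1\}$. Each $B_t$ is determined by the past, and the values $z_t=\langle B_t,W\rangle$ are equivalent to the original transcript.

Put $\theta_{tj}=B_t(j,j)$. Given the past, the component of $G$ orthogonal to all earlier measurements is still standard Gaussian. So the conditional law of $z_t$ is $\mathcal N(\theta_{tj},\|B_t\|_\circ^2)$ under $\mathbb P_j$, and $\mathcal N(0,\|B_t\|_\circ^2)$ under $\mathbb P_0$.

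Call $j$ *hidden* in a transcript if $\sum_t\theta_{tj}^2\le1/10$, and $\theta_{tj}=0$ whenever $\|B_t\|_\circ=0$.

**Step 2: in every transcript, all but $44T$ indices are hidden.** Let $U$ and $V$ be the spans of the queried vectors $u$ and $v$. Each has dimension at most $T$. For $I\subseteq[n]$, let $\Pi^U_I$ be the orthogonal projection of $\mathbb R^I$ onto the restrictions of vectors in $U$. Define $\Pi^V_I$ in the same way, and put

$$
\gamma_j=\Pi^U_{I\cup\{j\}}(j,j),\qquad\gamma_j'=\Pi^V_{I^c\cup\{j\}}(j,j).
$$

For a uniformly random subset $I$,

$$
\mathbb E\sum_j\gamma_j=2\,\mathbb E\sum_{j\in I}\Pi^U_I(j,j)=2\,\mathbb E\operatorname{tr}\Pi^U_I\le2T.
$$

The same holds for $\gamma'$. Fix $I$ with $\sum_j(\gamma_j+\gamma_j')\le4T$. Then all but $44T$ indices satisfy $\gamma_j+\gamma_j'\le1/11$. For such a $j$, define

$$
\alpha=\frac{e_j-\Pi^U_{I\cup\{j\}}e_j}{1-\gamma_j},\qquad
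\alpha'=\frac{e_j-\Pi^V_{I^c\cup\{j\}}e_j}{1-\gamma_j'},
$$

extended by zeros to $\mathbb R^n$. We have $\alpha\perp U$, $\alpha'\perp V$ and $\alpha_j=\alpha'_j=1$. The two supports meet only at $j$. Therefore $D=\alpha\alpha'^\top$ has diagonal $e_j$, and

$$
\|D\|_\circ^2=\|\alpha\|^2\|\alpha'\|^2-1=\frac1{(1-\gamma_j)(1-\gamma_j')}-1\le\frac1{10}.
$$

Every $A_t$ satisfies $\langle A_t,D\rangle=0$, and hence so does every $B_t$. Separating the diagonal gives

$$\theta_{tj}=-\langle B_t,D\rangle_\circ.$$

This vanishes when $\|B_t\|_\circ=0$, and Bessel's inequality gives $\sum_t\theta_{tj}^2\le1/10$. So $j$ is hidden.

**Step 3: change of measure.** Let $F_j$ be the event that $j$ is hidden and is not the output. On $F_j$, the density of $\mathbb P_j$ with respect to $\mathbb P_0$ is

$$\mathcal L_j=\exp\sum_t\big(\theta_{tj}z_t-\theta_{tj}^2/2\big),$$

where the sum runs over $t$ with $\|B_t\|_\circ=1$. The variable $\exp\sum_t(-\theta_{tj}z_t-\theta_{tj}^2/2)$ has mean one under $\mathbb P_0$. It follows that $\mathbb E_0[\mathbf 1_{F_j}/\mathcal L_j]\le e^{1/10}$. By Cauchy–Schwarz,

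$$\mathbb P_0(F_j)^2\le e^{1/10}\,\mathbb P_j(F_j).$$

Step 2 gives $\frac1n\sum_j\mathbb P_0(F_j)\ge1-(44T+1)/n\ge4/5$. By Jensen's inequality, the algorithm fails with probability at least $e^{-1/10}(4/5)^2>0.57$. ∎

**Proposition D.2.** Let $1/2<b<a<1$. There is a quadratic acquisition for which Lift costs $\Omega(\sqrt N/\log N)$, even with exact calls at all nonnegative product states.

*Proof.* Assume $d$ is even; otherwise freeze the last token, which rescales scores by $1-1/d$. Embed two symbols as $\pm1$ and take

$$K=\tfrac12\begin{pmatrix}I&I\\I&I\end{pmatrix}.$$

For $y,z\in\{\pm1\}^{d/2}$, the score $f(y,z)$ is the fraction of positions at which $y$ and $z$ agree.

Put $n=\lfloor\sqrt N/\log N\rfloor$. By Hoeffding's inequality and a union bound, there are codewords $c_1,\dots,c_n\in\{\pm1\}^{d/2}$ with $f(c_i,c_k)\le b$ for all $i\ne k$. With $W$ as in Lemma D.1, define

$$
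\widetilde W=W+(\log N)(\mathbf 1\mathbf 1^\top-I),\qquad p_0(c_i,c_k)\propto\widetilde W_{ik}.
$$

With probability $1-o(1)$, all $|G_{ik}|<\log N$. The weights are then nonnegative, with total at most $1+2n^2\log N\le N$. So $p_0$ satisfies the promise, and its only solution is $(c_J,c_J)$.

A product state factors as $\ell(y,z)=\ell'(y)\ell''(z)$. Put $u_i=\ell'(c_i)$ and $v_k=\ell''(c_k)$. Under $p_\ell$, the first codeword has law proportional to $u_i(\widetilde Wv)_i$, and the second has law proportional to $v_k(\widetilde W^\top u)_k$. These two laws determine all token marginals.

One denoiser call can therefore be simulated by one query of Lemma D.1. If the simulation ever produces an illegal answer, stop it with an arbitrary output. An algorithm for Lift thus finds $J$ with probability at least $1/2-o(1)$, which forces $44T+1>n/5$. ∎

## E Proofs of the main theorems

**Proof of Theorem 3.1.** *Part 1.* A prior draw takes $d$ calls, so best-of-$N$ and rejection sampling give the upper bounds. Proposition C.1 gives the lower bound for Lift. Lemma A.1, with $a\uparrow1$ and $b\downarrow0$, gives it for Gibbs.

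*Part 2.* The upper bounds follow from Lemma B.2 and Proposition B.3. The lower bounds follow from Proposition C.3 and Lemma A.1, with

$$\underline\kappa_S=\sup_{0<b<a<1}(a-b)\,\underline\rho>0.$$

Clearly $\rho<1$. Also $b_a\log(m/a)<b_a\log(em/b_a)=a\le1$, so $\kappa_S<1$.

For large $S$, take $b=1/\log S$ and $a\uparrow1$. Then

$$
\underline\kappa_S\ge1-\frac1{\log S}-\frac{\log(12\log S)}{\log\lfloor S/2\rfloor}
=1-\frac{\log\log S+O(1)}{\log S}.
$$

For the other side, view $b_a\log(m/a)$ as a function of $b_a$. Its derivative is

$$\log(m/a)-b_a\log(m/b_a)/a\ge\log m-1,$$

which is positive for $m\ge3$. Thus $\kappa_S=b_1\log m$. The defining equation reads $1/b_1=\log m+1+\log(1/b_1)$, so $1/b_1=\log m+\log\log m+O(1)$. This gives the same expansion for $\kappa_S$. Since $\underline\kappa_S\le\kappa_S$, both have it.

*Part 3.* For Gaussian diffusion, $e^{\beta f}$ is itself a state, so Lemma B.1 solves Gibbs. For uniform diffusion, use Proposition B.5. Lift follows from Lemma A.1 with $\beta=\log(4N)/(a-b)=o(\sqrt d)$. ∎

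**Proof of Theorem 3.2.** Lemma B.2 and Proposition B.3 give the upper bounds. Proposition C.2 gives the lower bound for Lift.

For Gibbs, fix $a\in(0,1)$ and take $b=b_a<a$. Then $a-b=b\log(m/b)$, so

$$(a-b)\rho=b_a\log(m/a).$$

Apply Lemma A.1 and take the supremum over $a$, which equals $\kappa_S$ by continuity. ∎

**Proof of Theorem 3.3.** The upper bounds follow from Lemma B.2, Proposition B.4 and the estimate $\bar\Phi(t)\asymp e^{-t^2/2}/(1+t)$ for $t\ge0$. Proposition D.2 gives the lower bound for Lift. By Lemma A.1, the Gibbs exponent is at least $(a-b)/2$ whenever $1/2<b<a<1$. Let $a\uparrow1$ and $b\downarrow1/2$. ∎

## F Limitations

**Remaining gaps.** For exact masked denoisers and fixed $S$, we bracket the exponent but do not determine it. The quadratic Lift bounds meet only as $a\to1$ and $b\to1/2$, although the quadratic Gibbs exponent is sharp.

**What is counted.** We count generator calls for a known acquisition. Learning the acquisition from objective evaluations is a separate cost. A direct implementation of the Gibbs sampler also evaluates all $n$ states at each proposal, which takes further arithmetic but no further calls.

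**Worst-case priors.** A particular pretrained model may be much easier to guide than our hard instances. We do not claim that these exponents explain the individual experiments in [1].

**Access to the model.** The upper bounds need an accurate denoiser at the states they query, including states that are rare in training. The sharp lower bounds cover methods that use the pretrained network through its outputs. For methods that read or modify its weights, we have only the conditional hardness of Remark C.4.
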